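# Zero-Overhead Codes and the Exact Latency Exponent of Linearly Coded Matrix-Vector Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that multiplies an $m$-row matrix by a vector on $p$ workers can absorb stragglers by storing $\alpha m$ encoded rows, $1<\alpha<p$, and collecting partial work. Mallick et al. used LT codes for this purpose. For exponential initial delays of rate $\mu$ and time $\tau$ per row, they bounded the probability of finishing later than ideal load balancing by $p\exp(-\mu\tau(\alpha-1)m/p^2)$. Their proof assumes that $m$ results suffice for decoding, which LT codes do not guarantee.

We remove this assumption and find the exact exponent. For workers that process their rows in order, we construct a real linear code that is always decodable from the first $m$ results, in $O(\alpha m\log p)$ exact arithmetic operations. A sparser version combines at most $27p$ rows in each encoded row and decodes in $O(mp^2)$ operations. No linear strategy with the same storage per worker ever finishes earlier. In the delay model above, with $p,\alpha,\mu,\tau$ fixed, the probability of missing the ideal latency and the expected excess latency are both $\Theta(m^{p-2}e^{-\mu\tau(\alpha-1)m})$. This improves the exponent by a factor $p^2$. We also give a version over prime fields of size $O(pm)$ and a polynomially conditioned real version, each of which handles all delays with $p-1$ extra results.

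## 1 Introduction

When a product $\mathbf b=\mathbf A\mathbf x$ is split among many workers, the slowest of them determines when it is ready. A central queue that hands out one row at a time avoids this problem, but it requires data to move during the computation. Coded computing tries to match the central queue with a fixed assignment of encoded rows. We determine how closely a linear code can do so, and we attain this limit with a decoding cost per row that does not grow with the matrix.

### 1.1 Previous Solution Approaches

**Fixed-Rate Codes.** Lee et al. [2] use an MDS code and wait for a fixed number of workers to finish. Wang et al. [3] find the sparsest codes for this setting. Neither scheme uses the results of unfinished workers.

**Rateless Codes.** Mallick, Chaudhari, Sheth, Palanikumar and Joshi [1] spread $\alpha m$ LT-coded rows [4] over the workers and use every returned result. Suppose each worker starts after an independent $\exp(\mu)$ delay and then needs time $\tau$ per row. Their main theorem gives

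$$\Pr(T_{\rm LT}>T_{\rm ideal})\le p\,e^{-\mu\tau(\alpha-1)m/p^2},\tag{1}$$

together with a bound on the expected excess latency that has the same exponent. Decoding takes $O(m\log m)$ operations.

The proof treats the number $M'$ of results needed for decoding as equal to $m$. The actual guarantee for LT codes is $M'=m+O(\sqrt m\log^2(m/\delta))$ with probability $1-\delta$, and on the event $M'>m$ the ideal latency is almost surely missed. Raptor codes [5] decode in linear time, with an overhead of $\epsilon m$ results.

**Zero-Overhead Codes.** An MDS code applied to the individual tasks can use all partial work [6, 7]. Ramamoorthy, Tang and Vontobel [7] also use universally decodable matrices [8], which only need to be decodable from a *prefix* of each worker's list. At the granularity of single rows, these constructions have encoded rows that combine on the order of $m$ source rows. For fixed $\alpha$, Reed–Solomon decoding with fast polynomial arithmetic costs $O(m\log m)$. Coding over blocks of $s$ rows is cheaper, but unfinished blocks can waste $(p-1)(s-1)$ results [7, Remark 1]. Das and Ramamoorthy [9, 10] reduce density by mixing uncoded tasks with coded ones, or by waiting for more than the minimum number of results.

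### 1.2 Tree-Overlap Coding and its Benefits

We divide the rows into chunks and place the chunks on the vertices of a tree. Adjacent chunks share $6p$ rows, and each worker visits the chunks cyclically. We choose the tree so that every subtree receives its proportional share of results up to an error $O(p)$, however far each worker has progressed. The shared rows absorb this error exactly. The benefits are as follows.

1. **No Redundant Computation.** The first $m$ results always suffice, whatever the speeds of the workers.
2. **Optimal Latency.** For every realization of the delays, the code finishes at least as early as any linear strategy with the same storage per worker.
3. **Linear-Time Decoding.** The cost is $O(\alpha\log p)$ operations per row, for every $m$.
4. **Bounded Weight.** With smaller chunks, an encoded row combines at most $27p$ source rows, and decoding costs $O(p^2)$ per row. For fixed $\alpha$, weight $\Omega(p)$ is necessary for the first benefit.

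**Relation to Overlapping Chunks.** Overlapping chunks come from network coding [11, 12], and cyclic scheduling of chunks is studied in [13]. Our tree is an adaptation of van der Corput's low-discrepancy ordering [14]. Eliminating variables from the leaves of a tree is standard in sparse linear algebra [15]. Our contribution is an arrangement of these ingredients that loses no result on any collection of prefixes. We know of no earlier code with this property, for general $p$, whose weight and decoding cost per row are independent of $m$.

### 1.3 Main Theoretical Results

Throughout the paper, $2\le p\le m$ and $1<\alpha<p$, and $\ell=\alpha m/p$ is an integer. For $\alpha\ge p$ a single worker can store the whole matrix. We write $H_j=1+\frac12+\dots+\frac1j$.

**Theorem 1.** *There is a real linear code with $\ell$ rows per worker, decodable in $O(\alpha m\log p)$ exact arithmetic operations, with the following properties when workers process their rows in order.*

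*(a) For all completion times, it uses exactly $m$ results, and its latency $T_{\rm tree}$ is at most that of every linear strategy with $\ell$ rows per worker.*

*(b) Suppose the initial delays are independent $\exp(\mu)$ variables and each row takes time $\tau$. With $\lambda=\mu\tau((\alpha-1)m+1)$,*

$$e^{-\lambda}\le\Pr(T_{\rm tree}>T_{\rm ideal})\le e^{-\lambda}\sum_{j=0}^{p-2}\frac{\lambda^j}{j!},\tag{2}$$

$$\mathbb E[T_{\rm tree}]-\mathbb E[T_{\rm ideal}]\le\frac{H_{p-1}}{\mu}\Pr(T_{\rm tree}>T_{\rm ideal}).\tag{3}$$

*(c) In the setting of (b), fix $p,\alpha,\mu,\tau$ and let $m\to\infty$. Then the probability in (2) and the left side of (3) are both $\Theta(m^{p-2}e^{-\mu\tau(\alpha-1)m})$.*

**Comparison with LT Coding.** The upper bound in (2) is smaller than (1) for all parameter values (Remark 1), and it needs no assumption on the decoding threshold. By (a), no linear strategy with this storage improves on (c).

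For example, take the simulation parameters $m=10^4$, $p=10$, $\mu=1$ and $\tau=10^{-3}$ of [1]. The right side of (1) exceeds $1$ for both $\alpha=2$ and $\alpha=4$. The upper bound in (2) is below $0.34$ and $2.1\times10^{-6}$, respectively.

| Strategy | Results needed | Decoding | Row weight |
|---|---|---|---|
| LT [1] | $m+O(\sqrt m\log^2m)$, with high probability | $O(m\log m)$ | $O(\log m)$ on average |
| Reed–Solomon on rows | $m$, always | $O(m\log m)$ | up to $m$ |
| Tree-overlap, fast | $m$, always | $O(m\log p)$ | $O(p^3)$ |
| Tree-overlap, sparse | $m$, always | $O(mp^2)$ | at most $27p$ |

*Table 1. Strategies that use partial work, for fixed $\alpha$ and exact arithmetic.*

### 1.4 Organization

Section 2 sets up the model and Section 3 presents the code. Section 4 analyzes its latency, and Section 5 treats finite precision. The proofs are in the appendices.

## 2 Problem Formulation

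### 2.1 System Model

In a *linear strategy*, each worker stores an ordered list of $\ell$ linear combinations of the rows of $\mathbf A$. The coefficients may be random but do not depend on $\mathbf A$ or $\mathbf x$. The *weight* of an encoded row is its number of nonzero coefficients.

A worker multiplies its rows by $\mathbf x$ in order and returns each result when it is ready. Its completion times are increasing and do not depend on the strategy, and it may stop at any point. Each result is a known linear function of $\mathbf b$. The master must recover every possible $\mathbf b$ from these results.

**Definition 1 (Pattern).** A pattern is a vector $B\in\{0,\dots,\ell\}^p$, meaning that worker $i$ has returned its first $B_i$ results. Its *size* is $\sum_iB_i$.

Since $\ell<m$, there are at most $m^{p-1}$ patterns of any given size.

### 2.2 Performance Criteria

We use the two criteria of [1].

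**Definition 2 (Latency and Computations).** The latency $T$ is the time at which the master holds enough results to decode. The number of computations $C$ is the number of results collected by then, with simultaneous arrivals taken one at a time.

Decoding cost is counted separately, in field operations.

### 2.3 Benchmarks for Comparison

**Ideal Load Balancing.** Idle workers draw uncoded rows from a central queue. We denote the latency by $T_{\rm ideal}$.

**The Storage Limit.** Let $T_*$ be the arrival time of the $m$-th result when each worker stops after $\ell$ rows. Fewer than $m$ linear equations cannot determine $\mathbf b$. Hence every linear strategy satisfies

$$C\ge m,\qquad T\ge T_*.\tag{4}$$

## 3 Proposed Tree-Overlap Coded Strategy

### 3.1 Tree-Coded Matrix-Vector Multiplication

We describe the code as a linear map on the $m$ entries of $\mathbf b$, which we call symbols. Applying the same map to each column of $\mathbf A$ produces the stored rows.

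**The Tree.** Fix an integer chunk size $K$ with $9p\le K\le9p^3$. If $m<2K$, put $g=1$. Otherwise let $g$ be the largest power of two with $gK\le m$.

The vertices are $0,\dots,g-1$. The root is $0$, and if $g\ge2$ its only child is $1$. For $v\ge1$, let $D$ be the power of two with $D\le v<2D$. If $4D\le g$, the children of $v$ are $v+D$ and $v+2D$, and otherwise $v$ is a leaf. For $g=8$ the edges are

$$0\to1,\qquad 1\to2,3,\qquad 2\to4,6,\qquad 3\to5,7.$$

Let $d_v\le3$ be the degree of $v$, and let $\mathcal T_v$ consist of $v$ and its descendants.

**Placing the Symbols.** Let $m_v$ count the integers $0\le j<m$ with $j\equiv v\pmod g$. Then $m_v\le2K$, and $m_v\ge K$ if $g\ge2$. Put $6p$ symbols on each edge, and put

$$k_v=m_v-3p\,d_v\ge0$$

*private* symbols on each vertex $v$. The degrees sum to twice the number of edges, so exactly $m$ symbols are placed.

Write $\mathbf u_v$ for the private symbols of $v$ and $\mathbf z_v$ for the symbols on the edge to its parent, with $\mathbf z_0$ empty. Let $\bar{\mathbf z}_v$ list the vectors $\mathbf z_c$ of the children $c$ of $v$, followed by $\mathbf z_v$. The *chunk* of $v$ consists of $\mathbf u_v$ and $\bar{\mathbf z}_v$. It has $m_v+3p\,d_v\le2K+9p$ symbols.

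**Encoding.** Choose independent $11p\times6p\,d_v$ matrices $\Gamma_v$ with independent standard Gaussian entries. Put $\boldsymbol\theta_v=\Gamma_v\bar{\mathbf z}_v$, which is zero if $g=1$, and define

$$f_v(Y)=\sum_{j=0}^{k_v-1}u_{v,j}Y^j+Y^{k_v}\sum_{j=0}^{11p-1}\theta_{v,j}Y^j.$$

Let $\omega=2$. For $1\le i\le p$ and $0\le j<\ell$, result number $j$ of worker $i$ is

$$f_{j\bmod g}\big(\omega^{\,p\lfloor j/g\rfloor+i-1}\big).\tag{5}$$

We say that this result *belongs to* vertex $j\bmod g$. The results belonging to one vertex use distinct exponents, all smaller than $L=p\lceil\ell/g\rceil$.

### 3.2 Distributed Implementation

The rows are encoded and distributed once. For each $\mathbf x$, the master collects $m$ results and stops the workers. To prepare for Section 5, we describe decoding from any pattern of size $m+\Delta$ with $0\le\Delta\le p-1$.

Let $N_v$ be the number of received results that belong to $v$. Define

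$$r_0=\Delta,\qquad r_v=3p+\sum_{w\in\mathcal T_v}(N_w-m_w)\quad(v\ge1),\qquad a_v=\sum_{c\text{ child of }v}(6p-r_c).$$

The *surplus* $r_v$ is the number of results from $\mathcal T_v$ minus the number of symbols that occur only in chunks of $\mathcal T_v$. The next lemma shows that the surplus always fits within the $6p$ symbols of the parent edge.

**Lemma 1 (Bounded Surplus).** *For every such pattern, $p\le r_v\le5p$ for all $v\ge1$. Moreover, every vertex satisfies*

$$N_v=k_v+a_v+r_v,\qquad N_v\le m_v+2p,\qquad a_v+r_v\le11p.$$

The decoder has three stages.

1. **Local Interpolation.** At each vertex it eliminates the private symbols, which leaves $a_v+r_v$ equations in $\bar{\mathbf z}_v$.
2. **Upward Pass.** Each child $c$ supplies $r_c$ equations in $\mathbf z_c$, so $a_v$ unknowns remain on the child edges of $v$. Eliminating them leaves $r_v$ equations in $\mathbf z_v$, which go to the parent.
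3. **Downward Pass.** The root has no parent edge, so its system can be solved. Back substitution then yields all the symbols.

**Theorem 2 (Zero-Overhead Decoding).** *With probability one over the matrices $\Gamma_v$, the decoder recovers $\mathbf b$ from every pattern of size $m$. It uses $O(\alpha m\log p+mp^3/K)$ exact arithmetic operations, and the same bound holds for encoding one column of $\mathbf A$. Every encoded row has weight at most $2K+9p$.*

The choices $K=9p^3$ and $K=9p$ give the last two rows of Table 1. The counting argument of [3, Theorem 2] shows that the second choice has optimal order of weight for fixed $\alpha$.

**Lemma 2 (Necessary Weight).** *A linear code that is decodable from every pattern of size $m$ has average weight greater than $p(\alpha-1)/\alpha^2$.*

## 4 Performance Analysis

Theorem 2 gives $C=m$ and $T_{\rm tree}=T_*$. With $K=9p^3$ and (4), this proves the decoding bound and part (a) of Theorem 1. It remains to compare $T_*$ with $T_{\rm ideal}$.

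### 4.1 Delay Model

As in [1], worker $i$ finishes its $j$-th task at time $X_i+j\tau$, where the $X_i$ are independent $\exp(\mu)$ variables. Thus $T_{\rm ideal}$ is the $m$-th smallest of these times over all $j\ge1$, and $T_*$ is the $m$-th smallest over $1\le j\le\ell$.

Let $E_1,\dots,E_{p-1}$ be the lags of the other workers behind the earliest one, listed in order of worker index. By memorylessness they are independent $\exp(\mu)$ variables. Define

$$R=p\ell-m=(\alpha-1)m,\qquad S=\sum_{i=1}^{p-1}\min\{\lfloor E_i/\tau\rfloor,\ell\}.$$

### 4.2 Tree-Overlap Coded Strategy

The ideal latency is missed exactly when the total lag, measured in rows, exceeds the number of redundant rows.

**Lemma 3 (Exact Condition).** *Almost surely, $T_*>T_{\rm ideal}$ if and only if $S>R$.*

**Theorem 3 (Storage Limit versus Ideal).** *In the model of Section 4.1, parts (b) and (c) of Theorem 1 hold with $T_*$ in place of $T_{\rm tree}$.*

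Since $T_{\rm tree}=T_*$, this completes Theorem 1.

**Remark 1.** The upper bound in (2) equals $\Pr(\mu\sum_iE_i\ge\lambda)$. By a union bound it is at most $(p-1)e^{-\lambda/(p-1)}$, which is smaller than (1). By Markov's inequality applied to $\exp(\mu\sum_iE_i/2)$, it is also at most $2^{p-1}e^{-\lambda/2}$. The ideal latency is therefore attained with probability at least $1-\delta$ once

$$R\ge\frac{2\,(p\ln2+\ln(1/\delta))}{\mu\tau}.$$

To reach the same conclusion, (1) needs $R\ge p^2\ln(p/\delta)/(\mu\tau)$.

## 5 Finite-Precision Analysis

Real polynomial interpolation is badly conditioned, so the code (5) should not be run in floating point. We give one alternative for integer data and one for real data.

### 5.1 Prime Fields

Let $Q>pm$ be a prime. Use the construction of Section 3 over $\mathbb F_Q$, with $\omega$ a primitive root and the $\Gamma_v$ uniformly random. For integer data with $Q>2\|\mathbf A\mathbf x\|_\infty$, the residues determine the product exactly.

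**Theorem 4 (Prime Fields).** *Let $0\le\Delta\le p-1$. The decoder fails on a given pattern of size $m+\Delta$ with probability at most $3Q^{-\Delta-1}$. Consequently:*

*(a) all patterns of size $m+p-1$ are decodable with probability at least $1-3/Q$;*

*(b) all patterns of size $m$ are decodable with probability at least $1-3m^{p-1}/Q$.*

*The operation counts of Theorem 2 grow by at most a factor $O(\log\log(8p))$.*

Thus a field with $O(\log m)$-bit elements gives zero overhead with probability at least $1-3/Q$ on each pattern. A suitable choice of code over this field has overhead at most $p-1$ on all patterns.

### 5.2 Real Coefficients

The *Gaussian variant* keeps the tree and the placement of symbols, with $K=9p$. It replaces (5) by a combination of the chunk of vertex $j\bmod g$ with fresh independent $\mathcal N(0,1/p)$ coefficients. Its weight is at most $27p$. Let $\mathbf G_B$ be the matrix that maps $\mathbf b$ to the results in pattern $B$, and let $\operatorname{cond}$ denote the ratio of the extreme singular values.

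**Theorem 5 (Conditioning).** *Almost surely, the Gaussian variant is decodable from every pattern of size $m$ in $O(mp^2)$ exact operations. Further, let $0\le\Delta\le p-1$ and $0<\delta<1$, and fix a set $\mathcal B$ of patterns of size $m+\Delta$. With probability at least $1-\delta$,*

$$\operatorname{cond}(\mathbf G_B)\le m^{c_0}\,(|\mathcal B|/\delta)^{10/(\Delta+1)}\qquad\text{for all }B\in\mathcal B,$$

*where $c_0$ is an absolute constant.*

Take $\delta=1/m$. At zero overhead, each given pattern has condition number $m^{O(1)}$ with high probability. With $p-1$ extra results, this holds for all patterns at once. In both cases the exponent is independent of $p$.

## 6 Concluding Remarks

When workers return results in order, the best latency available to a linear code can be attained with a weight and a decoding cost per row that do not depend on $m$. Under exponential initial delays, the remaining gap to ideal load balancing has exponent exactly $\mu\tau(\alpha-1)m$.

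The results are theoretical and have several limits. The savings over Reed–Solomon coding require $m$ to be large relative to $p$, since the two codes coincide when $m<2K$. The weight $27p$ can exceed the average weight of an LT code, although Lemma 2 shows that weight of order $p$ is needed for a worst-case guarantee. Our constant $c_0$ is large, and Theorem 5 bounds conditioning without analyzing rounding errors in the decoder. We do not know whether $O(m\log p)$ decoding and polynomial conditioning can be achieved together.

## References

[1] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar, G. Joshi. Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication. *Proc. ACM Meas. Anal. Comput. Syst.* 3(3), 2019. arXiv:1804.10331.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory* 64(3), 2018.

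[3] S. Wang, J. Liu, N. Shroff, P. Yang. Fundamental limits of coded linear transform. arXiv:1804.09791.

[4] M. Luby. LT codes. *FOCS*, 2002.

[5] A. Shokrollahi. Raptor codes. *IEEE Trans. Inf. Theory* 52(6), 2006.

[6] S. Kiani, N. Ferdinand, S. C. Draper. Exploitation of stragglers in coded computation. *ISIT*, 2018. arXiv:1806.10253.

[7] A. Ramamoorthy, L. Tang, P. O. Vontobel. Universally decodable matrices for distributed matrix-vector multiplication. arXiv:1901.10674.

[8] S. Tavildar, P. Viswanath. Approximately universal codes over slow fading channels. arXiv:cs/0512017.

[9] A. B. Das, A. Ramamoorthy. Coded sparse matrix computation schemes that leverage partial stragglers. arXiv:2012.06065.

[10] A. B. Das, A. Ramamoorthy. A unified treatment of partial stragglers and sparse matrices in coded matrix computation. arXiv:2109.12070.

[11] D. Silva, W. Zeng, F. R. Kschischang. Sparse network coding with overlapping classes. arXiv:0905.2796.

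[12] A. Heidarzadeh, A. H. Banihashemi. Network codes with overlapping chunks over line networks: a case for linear-time codes. arXiv:1105.5736.

[13] Y. Li, P. Vingelmann, M. V. Pedersen, E. Soljanin. Round-robin streaming with generations. arXiv:1206.3014.

[14] J. G. van der Corput. Verteilungsfunktionen I. *Proc. Akad. Wet. Amsterdam* 38, 1935.

[15] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10(2), 1973.

[16] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[17] A. Bostan, É. Schost. Polynomial evaluation and interpolation on special sets of points. *J. Complexity* 21(4), 2005.

[18] A. Bostan, P. Flajolet, B. Salvy, É. Schost. Fast computation of special resultants. *J. Symbolic Comput.* 41(1), 2006.

[19] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53(2), 2011.

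[20] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A: Properties of the Tree

**Proof of Lemma 1.** The case $g=1$ is immediate, so let $g\ge2$. Fix $v\ge1$, and let $D$ be the power of two with $D\le v<2D$. If $v$ has children, they represent the two classes modulo $2D$ that make up the class of $v$ modulo $D$. Induction from the leaves therefore gives

$$\mathcal T_v=\{w:\ D\le w<g,\ w\equiv v\ (\mathrm{mod}\ D)\},\qquad|\mathcal T_v|=g/D-1.$$

For an integer $t\ge0$, let $\nu(t)$ count the integers $0\le j<t$ with $j\bmod g\in\mathcal T_v$. Put $\eta(t)=\nu(t)-t|\mathcal T_v|/g$. The function $\eta$ has period $g$.

For $D\le t<g$, the number $\nu(t)$ counts one class modulo $D$ among $t-D$ consecutive integers. Hence $t/D-2<\nu(t)\le t/D$. These inequalities also hold for $t<D$, where $\nu(t)=0$. Since $\eta(t)=\nu(t)-t/D+t/g$, we obtain

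$$-2<\eta(t)<1$$

for $0\le t<g$, and so for all $t$. The pattern has size $m+\Delta$, which gives

$$r_v-3p=\sum_{i=1}^p\nu(B_i)-\nu(m)=\frac{\Delta|\mathcal T_v|}{g}+\sum_{i=1}^p\eta(B_i)-\eta(m).$$

This integer is greater than $-2p-1$ and smaller than $\Delta+p+2\le2p+1$. Thus $p\le r_v\le5p$.

Next, a vertex $v\ge1$ has $d_v-1$ children, so

$$r_v-\sum_cr_c=N_v-m_v+3p(2-d_v).$$

Adding $6p(d_v-1)$ gives $r_v+a_v=N_v-m_v+3p\,d_v=N_v-k_v$. At the root, $r_1=3p+\Delta-(N_0-m_0)$, so $r_0+a_0=N_0-m_0+3p=N_0-k_0$ as well.

Finally, worker $i$ contributes fewer than $B_i/g+1$ results to $v$, and $m_v>m/g-1$. Hence $N_v-m_v<\Delta+p+1\le2p$. It follows that $a_v+r_v\le2p+3p\,d_v\le11p$. ∎

## Appendix B: Proof of Decoding Results

Let $\mathsf M(L)$ be the cost of multiplying polynomials of degree $L$. One may take $\mathsf M(L)=O(L\log L)$ over $\mathbb R$, and $O(L\log L\log\log L)$ over any field [16].

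Suppose that the characteristic is zero or exceeds $L$, and that $1,\omega,\dots,\omega^L$ are distinct and nonzero. Then each of the following takes $O(\mathsf M(L))$ operations:

- multiplying or dividing polynomials of degree $O(L)$ [16];
- evaluating a polynomial of degree $O(L)$ at $1,\omega,\dots,\omega^L$, or interpolating one of degree less than $L$ from the first $L$ of these points [17];
- recovering a monic polynomial of known degree at most $L$ from the first $L$ power sums of its roots, by a method of Schönhage (see [18]).

**Lemma 4 (Local Interpolation).** *Let $g\ge2$. In $O(\mathsf M(L)+p^3)$ operations, the results belonging to $v$ yield a matrix $\Psi_v$ and the vector $\Psi_v\boldsymbol\theta_v$. The matrix has size $(a_v+r_v)\times11p$, has full row rank, and depends only on the pattern. Once $\boldsymbol\theta_v$ is known, $\mathbf u_v$ can be found at the same cost.*

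**Proof.** For $I\subseteq\{0,\dots,L-1\}$, put $P_I(Y)=\prod_{t\in I}(Y-\omega^t)$. The $j$-th power sum of its roots is the value of $\sum_{t\in I}Y^t$ at $\omega^j$. Hence $P_I$ can be computed in $O(\mathsf M(L))$ operations.

Let $I$ be the set of received exponents and $I'$ its complement. Let $f^*$ be the polynomial of degree less than $N_v$ that takes the received values. The product $f^*P_{I'}$ has degree less than $L$. Its values at all $L$ points are known, because it vanishes at the missing ones. One evaluation, one interpolation and one division therefore give $f^*$.

Write $\rho=a_v+r_v$. By Lemma 1, $N_v=k_v+\rho$ and $0\le\rho\le11p$. Hence

$$f_v=f^*+P_Ih\qquad\text{for some }h\text{ with }\deg h<11p-\rho.$$

Let $\operatorname{top}(\cdot)$ list the coefficients of $Y^{k_v},\dots,Y^{k_v+11p-1}$. Then $\boldsymbol\theta_v=\operatorname{top}(f^*)+Jh$, where $J$ is the matrix of $h\mapsto\operatorname{top}(P_Ih)$. Its entries can be read off from $P_I$.

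The map $J$ is injective, because for $h\ne0$ the degree of $P_Ih$ lies between $k_v$ and $k_v+11p-1$. Take the rows of $\Psi_v$ to be a basis of the left kernel of $J$, which has dimension $\rho$. Then $\Psi_v\boldsymbol\theta_v=\Psi_v\operatorname{top}(f^*)$ is known.

Given $\boldsymbol\theta_v$, solve for $h$ and compute $f_v=f^*+P_Ih$. Its low coefficients are $\mathbf u_v$. All matrices involved have dimensions $O(p)$. ∎

**Proof of Theorem 2.** An encoded row involves a single chunk, which gives the weight bound. We also have

$$L\le2\alpha K+p=O(p^4),\qquad L\le\alpha m,\qquad gL=O(\alpha m).$$

If $g=1$, then $f_0$ has degree less than $m$ and equals the interpolant $f^*$ computed as above. Encoding and decoding cost $O(\mathsf M(L))=O(\alpha m\log p)$.

Now let $g\ge2$, and fix a pattern of size $m+\Delta$ with $0\le\Delta\le p-1$.

*Upward pass.* For each $v\ge1$ we compute an $r_v\times6p$ matrix $F_v$ of full row rank, together with the vector $F_v\mathbf z_v$. The matrix will depend only on the pattern and on the $\Gamma_w$ with $w\in\mathcal T_v$.

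Consider any vertex $v$ for whose children this has been done. For each child $c$, write

$$\mathbf z_c=\hat{\mathbf z}_c+V_c\boldsymbol\xi_c.$$

Here $\hat{\mathbf z}_c$ is a known particular solution, and the $6p-r_c$ columns of $V_c$ form a basis of $\ker F_c$. Stack the $\boldsymbol\xi_c$ into a vector $\boldsymbol\xi$ of length $a_v$. Substituting into the equations of Lemma 4 gives

$$U_v\boldsymbol\xi+W_v\mathbf z_v=\text{a known vector},\qquad[U_v\ W_v]=\Psi_v\Gamma_v\operatorname{diag}\big((V_c)_c,\ \mathrm{Id}\big).\tag{6}$$

The matrix $U_v$ has size $(a_v+r_v)\times a_v$. The matrix $W_v$ has $6p$ columns, except at the root, where it is empty.

Call $v$ *good* if $U_v$ has full column rank and, when $v\ge1$, the matrix $[U_v\ W_v]$ has full row rank. For a good vertex $v\ge1$, let the $r_v$ rows of $Z_v$ form a basis of the left kernel of $U_v$. Then $Z_v[U_v\ W_v]=[0\ \ Z_vW_v]$ has full row rank. We take $F_v=Z_vW_v$, and multiplying (6) by $Z_v$ gives $F_v\mathbf z_v$.

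*Downward pass.* Suppose that all vertices are good. Once $\mathbf z_v$ is known, (6) determines $\boldsymbol\xi$, and hence $\mathbf z_c$ for every child $c$. Since $\mathbf z_0$ is empty, this process starts at the root and finds all edge symbols. Lemma 4 then gives the private symbols.

*All vertices are good.* Condition on the matrices at the proper descendants of $v$, and suppose these descendants are good. In (6), the left factor $\Psi_v$ has full row rank and the right factor has full column rank. Neither depends on $\Gamma_v$. The linear map

$$\Gamma_v\mapsto[U_v\ W_v]\tag{7}$$

is therefore onto, so $[U_v\ W_v]$ has a density. By Lemma 1, $U_v$ has at least as many rows as columns. For $v\ge1$, the matrix $[U_v\ W_v]$ has $6p-r_v\ge p$ more columns than rows. Both rank conditions thus hold almost surely. There are finitely many vertices and patterns, so almost surely they hold for all of them.

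*Cost.* Each vertex needs $O(\mathsf M(L)+p^3)$ operations, and $g\le m/K$. The total is $O(\alpha m\log p+mp^3/K)$. Encoding one column costs $O(p^2)$ per vertex for $\boldsymbol\theta_v$ and $O(\mathsf M(L))$ for the evaluations, since $\deg f_v=O(K)=O(L)$. ∎

**Proof of Lemma 2.** Any $\lceil m/\ell\rceil=\lceil p/\alpha\rceil$ workers support a pattern of size $m$, so every source row must occur at one of them. Each source row therefore occurs at no fewer than $p-\lceil p/\alpha\rceil+1>p(1-1/\alpha)$ workers. Sum over the $m$ source rows and divide by the number $\alpha m$ of encoded rows. ∎

## Appendix C: Proof of Delay Analysis Results

Almost surely the times $X_i+j\tau$ are all distinct, and we assume this below. Put

$$t_0=\min_iX_i+(\ell+1)\tau.$$

This is the earliest completion time that the storage limit removes.

**Proof of Lemma 3.** Removing the times with $j>\ell$ increases the $m$-th smallest time exactly when $t_0$ is among the $m$ smallest times.

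Without the limit, the earliest worker completes $\ell+1$ tasks by time $t_0$. A worker with lag $E_i$ completes

$$\big(\lfloor\ell+1-E_i/\tau\rfloor\big)^+=\ell-\min\{\lfloor E_i/\tau\rfloor,\ell\}$$

tasks, since $E_i/\tau$ is not an integer. The total is

$$p\ell+1-S=m+R+1-S.\tag{8}$$

This is at most $m$ exactly when $S>R$. ∎

**Proof of Theorem 3.** Put $q=e^{-\mu\tau}$, so that $\Pr(\lfloor E_i/\tau\rfloor\ge j)=q^j$ for integers $j\ge0$.

*The probability.* If $S>R$, then $\sum_iE_i\ge\tau(R+1)$. This sum has an Erlang distribution with $p-1$ stages, and its tail is the upper bound in (2).

Since $\ell\le m-1$, we have $R+1\le(p-1)\ell$. Choose integers $j_1,\dots,j_{p-1}\in[0,\ell]$ with sum $R+1$. The event that $\lfloor E_i/\tau\rfloor\ge j_i$ for all $i$ implies $S>R$. Its probability is $q^{R+1}=e^{-\lambda}$, which proves the lower bound.

*The expectation.* If $T_*>T_{\rm ideal}$, then $T_{\rm ideal}\ge t_0$. Hence $T_*-T_{\rm ideal}\le(T_*-t_0)^+$ in all cases.

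For $s\ge0$, define $S_s$ like $S$, with $(E_i-s)^+$ in place of $E_i$. Under the storage limit, almost surely $p\ell-S_s$ results have arrived by time $t_0+s$. Therefore

$$\Pr(T_*>t_0+s)=\Pr(S_s>R).$$

By memorylessness, the variables $(E_i-s)^+$ have the joint law of $I_iE_i'$. Here the $I_i$ are Bernoulli with mean $e^{-\mu s}$, the $E_i'$ are $\exp(\mu)$, and all of them are independent. The event $S_s>R$ requires that some $I_i$ equal $1$. It also requires that the copy of $S$ formed from the $E_i'$ exceed $R$. These two events are independent, so

$$\mathbb E[T_*-T_{\rm ideal}]\le\Pr(S>R)\int_0^\infty\Big(1-(1-e^{-\mu s})^{p-1}\Big)\,ds.$$

The integral is the expected maximum of $p-1$ independent $\exp(\mu)$ variables, which is $H_{p-1}/\mu$. This proves (3).

*The asymptotics.* The upper bounds in (c) follow from (2) and (3). For the lower bounds, fix an integer $c\ge1$. Since $1<\alpha<p$,

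$$0<\frac{\alpha-1}{p-1}<\frac\alpha p.$$

Hence $(R+c)/(p-1)$ lies in $[0,\ell]$ for large $m$, at distance $\Omega(m)$ from both endpoints. Choose $p-2$ integers within $\epsilon m$ of this number, for a small fixed $\epsilon>0$, and choose one more to make the sum $R+c$. This gives $\Omega(m^{p-2})$ vectors in $\{0,\dots,\ell\}^{p-1}$. The vector $(\lfloor E_i/\tau\rfloor)_i$ equals each of them with probability $(1-q)^{p-1}q^{R+c}$. Thus

$$\Pr(S\ge R+c)=\Omega(m^{p-2}q^R).\tag{9}$$

Taking $c=1$ gives the lower bound for the probability.

For the expectation, suppose that $S\ge R+p^2+2$. At most $p$ tasks finish in any half-open interval of length $\tau$. By (8), fewer than $m$ tasks have finished by time $t_0+p\tau$, even without the storage limit. The earliest worker therefore performs at least $\ell+p+1$ of the $m$ tasks in the ideal schedule.

Under the storage limit, at most $m-p-1$ results have then arrived by time $T_{\rm ideal}$, and at most $m-1$ by time $T_{\rm ideal}+\tau$. Consequently,

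$$\mathbb E[T_*-T_{\rm ideal}]\ge\tau\Pr(S\ge R+p^2+2),$$

and (9) completes the proof. ∎

## Appendix D: Proof of Finite-Precision Results

**Proof of Theorem 4.** Since $Q-1\ge pm>L$, the polynomial algorithms of Appendix B apply. The bound on $\mathsf M(L)$ with $L=O(p^4)$ gives the operation counts. If $g=1$, decoding never fails.

Let $g\ge2$. Condition on good descendants as before. The map (7) is onto, so $[U_v\ W_v]$ is uniformly random. A uniform $s\times t$ matrix with $s\ge t$ has rank less than $t$ with probability at most

$$\sum_{j=0}^{t-1}Q^{j-s}\le2Q^{-(s-t)-1}.$$

For $v\ge1$, both $r_v$ and $6p-r_v$ are at least $p$. Hence $v$ fails to be good with probability at most $4Q^{-p-1}$. The root fails with probability at most $2Q^{-\Delta-1}$. Since $4g\le m<Q$ and $\Delta+1\le p$, the total failure probability is at most $3Q^{-\Delta-1}$.

Parts (a) and (b) follow by a union bound over at most $m^{p-1}$ patterns, with $\Delta=p-1$ and $\Delta=0$ respectively. ∎

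For Theorem 5 we use two facts about an $s\times t$ standard Gaussian matrix $G$ with $2\le s\le t$. Let $d=t-s+1$, and let $G^\dagger$ be the pseudoinverse. For all $y>0$,

$$\Pr(\|G^\dagger\|>y)\le\Big(\frac{e\sqrt t}{d\,y}\Big)^d,\qquad\Pr\big(\|G\|>\sqrt s+\sqrt t+y\big)\le e^{-y^2/2}.\tag{10}$$

The first bound is due to Chen and Dongarra (see [19, Proposition A.3]). The second is [20, Theorem II.13].

**Proof of Theorem 5.** Fix a pattern of size $m+\Delta$. Let $\mathbf b_v$ list the private symbols of $v$ and the symbols on its child edges. These vectors partition $\mathbf b$, and $\mathbf z_v$ is a subvector of the vector of the parent of $v$. The results belonging to $v$ are

$$\mathbf y_v=\Lambda_v\mathbf b_v+W_v\mathbf z_v.$$

The matrices $[\Lambda_v\ W_v]$ are independent and have independent $\mathcal N(0,1/p)$ entries. Each has at most $27p$ columns and, by Lemma 1, at most $20p$ rows.

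*Orthogonal elimination.* Working upward, we construct $r_v\times6p$ matrices $F_v$ with orthonormal rows. Define $\Phi_v$ by $\Phi_v\mathbf b_v=(F_c\mathbf z_c)_c$, where $c$ ranges over the children of $v$. Its rows are orthonormal.

Let the columns of $V_v$ be an orthonormal basis of $\ker\Phi_v$. This kernel has dimension $k_v+a_v=N_v-r_v$. Write $\mathbf b_v=V_v\boldsymbol\xi_v+\Phi_v^{\mathsf T}\Phi_v\mathbf b_v$ and $U_v=\Lambda_vV_v$. Then

$$U_v\boldsymbol\xi_v+W_v\mathbf z_v=\mathbf y_v-\Lambda_v\Phi_v^{\mathsf T}\Phi_v\mathbf b_v.\tag{11}$$

Given the matrices at the proper descendants of $v$, rotational invariance shows that $[U_v\ W_v]$ again has independent $\mathcal N(0,1/p)$ entries. So $v$ is almost surely good in the sense of Appendix B. For $v\ge1$, let $Z_v$ have orthonormal rows spanning the left kernel of $U_v$. Let $F_v$ have orthonormal rows spanning the row space of $Z_vW_v$.

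The two passes of Appendix B now apply to (11) and cost $O(p^3)$ per vertex. The total is $O(mp^2)$. If $g=1$, the cost is $O(m^3)$, which is also $O(mp^2)$ because $m<18p$. This proves the first claim.

*A deterministic bound.* Define

$$\kappa_v=\max\big\{1,\ \|[\Lambda_v\ W_v]\|,\ \|U_v^\dagger\|,\ \|[U_v\ W_v]^\dagger\|\big\}.$$

Let $\Pi$ be the largest product of the $\kappa_v$ along a path from the root to a leaf. Each such path has $h=1+\log_2g$ vertices. Put $\mathbf y=\mathbf G_B\mathbf b$ and

$$\beta_v=\|\mathbf y_v\|+\sum_{c\text{ child of }v}\|F_c\mathbf z_c\|.$$

The right side of (11) has norm at most $\kappa_v\beta_v$. For $v\ge1$, the identity $Z_v[U_v\ W_v]=[0\ \ Z_vW_v]$ shows that all $r_v$ singular values of $Z_vW_v$ are at least $1/\kappa_v$. Multiplying (11) by $Z_v$ therefore gives $\|F_v\mathbf z_v\|\le\kappa_v^2\beta_v$. Applying this from the leaves upward, we find for every $v$ that

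$$\beta_v\le\Pi^2\sum_w\|\mathbf y_w\|\le\Pi^2\sqrt g\,\|\mathbf y\|=:\beta.$$

Equation (11) also gives $\|\boldsymbol\xi_v\|\le\kappa_v^2(\beta+\|\mathbf z_v\|)$. Since $\|\Phi_v\mathbf b_v\|\le\beta$,

$$\|\mathbf b_v\|\le3\kappa_v^2\max\{\beta,\|\mathbf z_v\|\}.$$

Applying this from the root downward gives $\|\mathbf b_v\|\le3^h\Pi^2\beta$. Hence $\|\mathbf b\|\le3^hg\,\Pi^4\|\mathbf y\|$. Every symbol lies in at most two chunks, so $\|\mathbf y\|\le\sqrt2\,\Pi\|\mathbf b\|$. As $3^h\le3g^2$, we conclude that

$$\operatorname{cond}(\mathbf G_B)\le5g^3\Pi^5.\tag{12}$$

*A tail bound for $\Pi$.* Condition on the matrices at the proper descendants of $v$. The matrix $U_v$ has at least two columns: we have $a_v\ge p$ if $v$ has a child, $k_v\ge6p$ at a leaf $v\ge1$, and $k_0=m$ if $g=1$. So (10) applies, after transposing where needed.

For $v\ge1$, both $U_v$ and $[U_v\ W_v]$ have $d\ge p+1$, by Lemma 1. Rescale (10) to variance $1/p$, and use $e\sqrt{27}<15$ and $\sqrt{20}+\sqrt{27}<10$. For $y\ge15$, each pseudoinverse norm exceeds $y$ with probability at most $(15/y)^p$. The norm of $[\Lambda_v\ W_v]$ exceeds $y$ with probability at most $e^{-p(y-10)^2/2}\le(15/y)^p$. Since $\Delta+1\le p$, it follows that

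$$\Pr(\kappa_v>y\mid\text{descendants})\le(45/y)^{\Delta+1}\qquad\text{for all }y>0,$$

the bound being trivial for $y\le45$. At the root $d=\Delta+1$, and the same bound holds with $45p$ in place of $45$.

Let $\gamma=(\Delta+1)/2$. Integrating the tail gives

$$\mathbb E[\kappa_v^\gamma\mid\text{descendants}]\le2\cdot45^\gamma\le180^\gamma$$

for $v\ge1$, and the bound $(180p)^\gamma$ at the root. Each $\kappa_v$ depends only on the matrices in $\mathcal T_v$. We may therefore take conditional expectations along a path, starting at the root. The product of the $\kappa_v^\gamma$ on the path has expectation at most $(180^hp)^\gamma$.

Apply Markov's inequality and a union bound over at most $g$ paths and $|\mathcal B|$ patterns. With probability at least $1-\delta$, every pattern in $\mathcal B$ satisfies

$$\Pi\le180^hp\,(g|\mathcal B|/\delta)^{1/\gamma}\le180\,p\,g^{10}\,(|\mathcal B|/\delta)^{2/(\Delta+1)}.$$

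Substituting into (12), and using $g,p\le m$ and $m\ge2$, proves the theorem. ∎
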